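# Optimal Changepoint Estimation with the Group-Fused Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-Fused Graphical Lasso (GFGL) fits a piecewise constant Gaussian graphical model by solving one convex program. Gibberd and Roy (2017) bounded its changepoint error by order $p^2\log p/\eta^2$, where $p$ is the dimension and $\eta$ is the smallest Frobenius norm of a jump. They assumed that the solution has the true number $K$ of changepoints. For well-conditioned covariance matrices we remove both this assumption and the dimension factor. A rule that looks only at the GFGL solution selects exactly $K$ of its changepoints, with errors at most $C\log((K+1)/\alpha)/\eta^2$, with probability $1-\alpha$. This rate is minimax optimal. Apart from additive logarithmic terms it needs blocks of length $p^2/\eta^2$, and no estimator attains it with blocks of smaller order. For longer blocks, each selected changepoint asymptotically maximises the likelihood built from the true precision matrices, which yields its limit law for small jumps. We also give conditions under which the GFGL solution itself has exactly the true changepoints.

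## 1 Introduction

### 1.1 Motivation

The conditional dependencies of a Gaussian vector are encoded by its precision matrix. In a long multivariate record these dependencies may change abruptly, and one must then estimate the times of change together with the matrices. We consider independent observations

$$X_t\sim\mathcal N_p(0,\Sigma^{(k)}),\qquad \tau_{k-1}<t\le\tau_k,\quad k=1,\dots,K+1,\tag{1}$$

where $0=\tau_0<\dots<\tau_{K+1}=T$. The number $K\ge1$, the changepoints and the precision matrices $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$ are unknown. Let $d_{\min}$ and $d_{\max}$ be the shortest and longest block lengths, and put $\eta_k=\|\Sigma^{(k+1)}-\Sigma^{(k)}\|_F$ and $\eta_{\min}=\min_k\eta_k$.

If the matrices were known, $\tau_k$ could be located to order $\eta_k^{-2}$ in any dimension. Existing bounds for convex fused estimators in this model are larger by a power of $p$. We show that GFGL does not in fact pay this price.

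### 1.2 Literature Review

Fused penalties for changepoint estimation were analysed by Harchaoui and Lévy-Leduc (2010), and were extended to vectors by Bleakley and Vert (2011) and to neighbourhood selection by Kolar and Xing (2012). GFGL is due to Gibberd and Nelson (2017).

The closest earlier result is Theorem 3.2 of Gibberd and Roy (2017). If the solution has $K$ changepoints and $d_{\min}$ is proportional to $T$, it bounds the error by order

$$p^2\log p/\eta_{\min}^2+\lambda_2/\eta_{\min},$$

where $\lambda_2$ is the smoothing parameter. Its failure probability carries a factor $K^32^K$. Lin, Poignard, Pong and Takeda (2024) study a D-trace version. Lin and Poignard (2026) study a least squares version for dependent data. Their bound exceeds $p^2\log(pT)/\eta_{\min}^2$, and it is one-sided unless the estimated number is correct.

For changes in the mean, Zhang (2019) gives pointwise error bounds for the group fused lasso, whose term near a changepoint grows with the dimension. Lin, Sharpnack, Rinaldo and Tibshirani (2017) remove spurious changepoints of the scalar fused lasso by filtering its output. Rojas and Wahlberg (2014) show that spurious changepoints persist when consecutive jumps have the same sign.

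For model (1) without sparsity, the sharpest Frobenius-norm guarantee we know of for any method is Theorem 3.10 of Li, Wang and Rinaldo (2023). They use dynamic programming followed by local refitting. With eigenvalues bounded above and below, bounded $K$ and comparable jumps, they obtain error $\log T/\eta_{\min}^2$ when $d_{\min}\eta_{\min}^2\gg p^4\log^2(T\vee p)$.

Other results concern different parameter classes. Wang, Yu and Rinaldo (2021) measure jumps in operator norm. Kaul, Zhang, Tsampourakis and Michailidis (2020) obtain optimal rates and limit laws for one change between sparse graphs. Liu and Liu (2026) obtain them for sparse changes, by a projection refinement.

### 1.3 Paper Contribution

We analyse the original unweighted GFGL and prove three changepoint results.

1. The number $K$ can be read from the solution, and the error for $\tau_k$ is of order $\log((K+1)/\alpha)/\eta_k^2$ (Theorem 3.1). The main requirement is $d_{\min}\eta_{\min}^2\gtrsim p^2+\log(T/\alpha)$. Under the eigenvalue assumption of Li, Wang and Rinaldo (2023), this lowers their $p^4$ to the optimal $p^2$. It also allows any $K$ and jumps of different orders.
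2. If block lengths are comparable and consecutive jumps point in different directions, a suitable $\lambda_2$ puts every GFGL changepoint within the minimax distance of a true one (Theorem 3.2).
3. The selected changepoints are asymptotically as good as maximum likelihood with known precision matrices (Theorem 3.3).

The proofs rest on two steps. First, the squared norm of the dual variable, after subtracting the noise, is convex in time within each block. This replaces the taut string description of the scalar problem (Mammen and van de Geer, 1997). Second, the noise near a changepoint acts mainly through its inner product with the dual variable. We bound this scalar by comparison with a fit from which that noise is removed. The second step adapts the leave-one-out idea used, for example, by El Karoui, Bean, Bickel, Lim and Yu (2013).

### 1.4 Notation

Subscripts index time and superscripts index blocks, so $\Sigma_t=\Theta_t^{-1}$ is the covariance of $X_t$. Intervals are sets of integers. For symmetric matrices, $\langle G,G'\rangle=\operatorname{tr}(GG')$, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. Put

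$$J_k=\|\Theta^{(k+1)}-\Theta^{(k)}\|,\qquad v_k=(\Theta^{(k+1)}-\Theta^{(k)})/J_k .$$

For $\alpha\in(0,1/2]$ let $\ell=\log(T/\alpha)$ and $L=\log((K+1)/\alpha)$, so that $1\le L\le\ell$. Positive constants $C,c$ may change between occurrences. Unless stated otherwise, they depend only on the number $\phi$ in Assumption 1.

## 2 Estimator Formulation

### 2.1 The Group-Fused Graphical Lasso

**Definition 2.1 (GFGL).** With $S_t=X_tX_t^\top$, the estimator $(\hat\Theta_t)_{t=1}^T$ minimises

$$\sum_{t=1}^T\Big\{-\log\det\Omega_t+\langle S_t,\Omega_t\rangle+\lambda_1\sum_{i\ne j}|\Omega_{t,ij}|\Big\}+\lambda_2\sum_{t=1}^{T-1}\|\Omega_{t+1}-\Omega_t\|\tag{2}$$

over positive definite $\Omega_1,\dots,\Omega_T$. Put $\Gamma_t=\hat\Theta_{t+1}-\hat\Theta_t$. The times $\hat\tau_1<\dots<\hat\tau_{\hat K}$ at which $\Gamma_t\neq0$ are the GFGL changepoints, which we call *knots*.

### 2.2 Selecting Changepoints

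The solution may spread one true jump over several knots. The following rule keeps one of them. Its flagging step is a filter of the kind used by Lin et al. (2017) and Zhang (2019).

**Definition 2.2 (Selected changepoints).** Fix $\zeta>0$ and put $b=\lceil\lambda_2/\zeta\rceil$. Flag $t\in[3b,T-3b]$ if $\|\hat\Theta_{t+b}-\hat\Theta_{t-b}\|>\zeta$. For each flagged $s$ such that none of the preceding $4b$ times is flagged, put $\Theta_-=\hat\Theta_{s-b}$, $\Theta_+=\hat\Theta_{s+3b}$ and

$$\Delta(\Omega)=\log\det\Theta_+-\log\det\Theta_--\langle\Theta_+-\Theta_-,\Omega^{-1}\rangle .$$

Select the first $t\in[s-b,s+3b)$ with $\Delta(\hat\Theta_{t+1})>0$, if there is one. Denote the selected times by $\check\tau_1<\dots<\check\tau_{\check K}$.

The inequality $\Delta(\Omega)>0$ says that the Gaussian law with precision $\Omega$ is closer, in Kullback–Leibler divergence, to the law with precision $\Theta_+$ than to that with precision $\Theta_-$. Since $\Delta(\Theta_-)\le0$, every selected time is a knot. The rule makes no further use of the data.

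### 2.3 Optimality Conditions

**Proposition 1.** Let $\lambda_2>0$, and let $S_t\succeq0$ be any inputs with $\sum_tS_t\succ0$. Then (2) has a unique minimiser, which is continuous in the inputs. There are symmetric matrices $U_t$ and $Z_t$, with $U_0=U_T=0$, such that

$$U_t-U_{t-1}=S_t-\hat\Theta_t^{-1}+\lambda_1Z_t,\qquad\|U_t\|\le\lambda_2,\qquad\Gamma_t=\gamma_tU_t,\tag{3}$$

where $\gamma_t=\|\Gamma_t\|/\lambda_2$. Here $Z_t$ is a subgradient of the off-diagonal $\ell_1$ norm at $\hat\Theta_t$, so $\|Z_t\|\le p$. At a knot, $\|U_t\|=\lambda_2$.

## 3 Theoretical Properties of the GFGL Estimator

### 3.1 Consistent Changepoint Estimation

Let $A$ be a sufficiently large constant depending only on $\phi$, and define

$$\rho_0=\frac{\lambda_2}{d_{\min}}+\frac{p^2+\ell}{\lambda_2}+p\lambda_1 .$$

**Assumption 1 (Eigenvalues).** For some $\phi\ge1$, every $\Sigma^{(k)}$ has its eigenvalues in $[1/\phi,\phi]$.

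**Assumption 2 (Regularisation).** We have $0\le p\lambda_1\le1/(4\phi)$, $\lambda_2\ge A\sqrt p\,(p+\ell)$ and $T\ge A(p+\ell)$.

**Assumption 3 (Jump size).** We have $A\rho_0\le\zeta\le\eta_{\min}/A$.

**Theorem 3.1 (Changepoint consistency).** Under Assumptions 1–3, with probability at least $1-\alpha$,

$$\check K=K\qquad\text{and}\qquad|\check\tau_k-\tau_k|\le\frac{C\log((K+1)/\alpha)}{\eta_k^2}\quad\text{for all }k\le K .$$

On this event, if $\hat K=K$ then $\hat\tau_k=\check\tau_k$ for all $k$, so the knots themselves obey the bound.

Assumptions 2 and 3 can be met whenever

$$d_{\min}\eta_{\min}^2\ge C(p^2+\ell)\qquad\text{and}\qquad d_{\min}\ge\ell^{3/2}.\tag{4}$$

Indeed, $\eta_k\le\phi\sqrt p$, so (4) gives $d_{\min}\ge p$ and hence $4d_{\min}(p^2+\ell)\ge p(p+\ell)^2$. Take

$$\lambda_2=2A\sqrt{d_{\min}(p^2+\ell)},\qquad p\lambda_1\le\min\{1/(4\phi),\ \lambda_2/d_{\min}\},\qquad\zeta=A\rho_0 .\tag{5}$$

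Then $\rho_0\le C\sqrt{(p^2+\ell)/d_{\min}}$, which gives Assumption 3. The condition on $T$ follows from $T\ge d_{\min}\ge A^2\lambda_2/\eta_{\min}$. This tuning uses neither $K$ nor the jump sizes.

The next result needs no selection step.

**Assumption 4 (No staircase).** For some $\kappa\in(0,1]$, we have $d_{\min}\ge\kappa d_{\max}$ and $\|v_k-v_{k-1}\|\ge\kappa$ for $2\le k\le K$.

**Theorem 3.2 (No spurious changepoints).** Let Assumptions 1, 2 and 4 hold. There are $A'$ and $C'$, depending only on $\phi$ and $\kappa$, with the following property. If

$$A'\big\{\sqrt{d_{\min}(p^2+\ell)}+d_{\min}p\lambda_1\big\}\le\lambda_2\le\eta_{\min}d_{\min}/A',$$

then, with probability at least $1-\alpha$, the Hausdorff distance between the set of all knots and $\{\tau_1,\dots,\tau_K\}$ is at most $C'L(d_{\min}/\lambda_2)^2$.

At the largest permitted $\lambda_2$ this distance is of order $L/\eta_{\min}^2$. If $\eta_{\min}^2$ exceeds a constant multiple of $L$, the knots are therefore exactly the true changepoints. In that regime the hypothesis $\hat K=K$ of Gibberd and Roy becomes a conclusion.

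### 3.2 Oracle Efficiency

For $\tau_{k-1}\le t\le\tau_{k+1}$, let $\Lambda_k(t)$ be the log-likelihood when the $k$th changepoint is placed at $t$ and all other parameters have their true values.

**Theorem 3.3 (Oracle efficiency).** Consider a sequence of models with $T\to\infty$ and fixed $\phi$, in which $p$, $K$ and the index $k$ may vary. Let Assumptions 1–3 hold with $\alpha=1/T$, and let $\rho_0/\eta_k\to0$. Then

$$\max_t\Lambda_k(t)-\Lambda_k(\check\tau_k)\to0\quad\text{in probability}.$$

If also $\eta_k\to0$, put $\mathcal I_k=\frac12\operatorname{tr}\big[\{\Sigma^{(k)}(\Theta^{(k+1)}-\Theta^{(k)})\}^2\big]$. Then

$$\mathcal I_k(\check\tau_k-\tau_k)\ \Rightarrow\ \arg\max_{s\in\mathbb R}\{\mathbb B(s)-|s|/2\},$$

where $\mathbb B$ is a standard two-sided Brownian motion. The same limit holds if $\mathcal I_k$ is computed from $\Theta_-$ and $\Theta_+$.

Under (5), the extra condition is $d_{\min}\eta_k^2/(p^2+\log T)\to\infty$. The limit is the classical law of the maximum likelihood estimator with known parameters (Yao, 1987). Thus the GFGL solution alone yields asymptotically exact confidence intervals.

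### 3.3 Consistent Precision Matrix Estimation

For $t$ in block $k$, put $\operatorname{dist}(t)=\min\{t-\tau_{k-1},\ \tau_k+1-t\}$.

**Theorem 3.4 (Pointwise error).** Let Assumptions 1 and 2 hold, and fix $h\ge1$. With probability at least $1-\alpha$,

$$\|\hat\Theta_t-\Theta_t\|\le C\big(\rho_0+\sqrt{L/h}\big)\quad\text{for all }t\text{ with }\operatorname{dist}(t)\ge h .$$

The sample covariance of $h$ observations has Frobenius error of order $p/\sqrt h$, whereas the term in $h$ above contains no $p$. This is the source of the improvement in Theorem 3.1.

*Proofs.* Theorems 3.4 and 3.1 are proved in Appendix B, and Theorems 3.2 and 3.3 in Appendix C.

## 4 Discussion

### 4.1 A note on optimality

The following lower bounds use standard arguments and are included to calibrate Theorem 3.1. For the role of $\log K$ in the scalar mean model, see Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023).

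**Proposition 2.** Consider the models (1) with $\phi=2$, $d_{\min}\ge n$ and all $\eta_k=\eta$. Let $\tilde\tau_1,\dots,\tilde\tau_K$ be any estimators, and let $h\geq1$ be an integer.

(i) If $\eta\le\sqrt p$, $T=2(K+1)n$ and $h\le n$, then in one of these models
$$\mathbb P\big(\max_k|\tilde\tau_k-\tau_k|\ge h/2\big)\ge1-\exp\big(-\tfrac K4e^{-h\eta^2/4}\big).$$

(ii) If $K=1$, $T=3n$, $n\ge p\ge2$, $\eta\le c\sqrt p$ and $h\le c\min\{n,\ p^2/(n\eta^4)\}$, then in one of these models $\mathbb P(|\tilde\tau_1-\tau_1|\ge h/2)\ge1/4$.

Part (i) matches the dependence of Theorem 3.1 on $K$, $\alpha$ and $\eta$. Part (ii) shows that error $O_P(\eta^{-2})$ is impossible when $\eta\le1$, $d_{\min}\geq p$ and $1\ll d_{\min}\eta^2\ll p^2$. So the term $p^2$ in (4) is necessary for this rate. We do not claim that it is necessary for mere consistency.

### 4.2 Scope in increasing dimension

Three of our conditions are more restrictive than those of Gibberd and Roy. We bound the eigenvalues from below as well as above, we require $p\lambda_1\le1/(4\phi)$, and we treat only Gaussian data. An explicit lower bound on $\lambda_2$ replaces their hypothesis $\hat K=K$.

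No sparsity is assumed, and (4) forces $d_{\min}\gtrsim p$. With bounded eigenvalues, their high-dimensional condition likewise forces $T\gtrsim p\log p$. We prove nothing about support recovery or about sparse models with $p\gg T$.

## Appendix A. Optimality conditions and preliminary bounds

In Appendices A–C, Assumptions 1 and 2 are in force. The constants $C,c$ do not depend on $A$ or on the parameter $\epsilon$ introduced below.

Write $\lambda=\lambda_2$, $\Psi_t=S_t-\Sigma_t$ and $D_t=\Sigma_t-\hat\Theta_t^{-1}$. Then (3) reads

$$U_t-U_{t-1}=\Psi_t+D_t+\lambda_1Z_t .$$

For an interval $I$, put $\nu I=\sum_{t\in I}\|\Gamma_t\|=\lambda\sum_{t\in I}\gamma_t$. Outside the sample, extend $\hat\Theta_t$ by its end values and put $\Psi_t=U_t=0$ and $\gamma_t=0$.

We often move the time origin, and then define $W_t$ by $W_0=0$ and $W_t-W_{t-1}=\Psi_t$. Time reversal, which sends $\hat\Theta_t$ to $\hat\Theta_{1-t}$ and $U_t$ to $-U_{-t}$, preserves (3). Every statement to the right of an origin therefore has a mirror image.

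### A.1 Proof of Proposition 1

The function $\sum_t\langle S_t,\Omega_t\rangle+\lambda\sum_t\|\Omega_{t+1}-\Omega_t\|$ is positively homogeneous. It is positive on nonzero sequences of positive semidefinite matrices. It is therefore at least a positive multiple of $\sum_t\operatorname{tr}\Omega_t$, locally uniformly in the inputs.

Hence the sublevel sets of (2) lie in compact subsets of the positive definite cone, again locally uniformly. Strict convexity gives a unique minimiser, and compactness with uniqueness gives continuity. Equation (3) is the subgradient condition, with $U_t$ a subgradient of $\lambda\|\cdot\|$ at $\Gamma_t$. ∎

If the multipliers are not unique, we take those of least norm, which is a measurable choice.

### A.2 Sampling error

**Lemma 1.** For $q\ge1$, any origin and any fixed symmetric $G$,

$$\big\|\max_{1\le t\le n}|\langle G,W_t\rangle|\big\|_{L^q}\le C\big(\|G\|\sqrt{nq}+\|G\|_{\rm op}\,q\big),\tag{6}$$

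$$\big\|\,\|W_n\|_{\rm op}\big\|_{L^q}\le C\big(\sqrt{n(p+q)}+p+q\big),\tag{7}$$

$$\big\|\max_{1\le t\le n}\|W_t\|\,\big\|_{L^q}\le C\big(p\sqrt n+\sqrt{nq}+q\big).\tag{8}$$

Each of these variables exceeds $e$ times its bound with probability at most $e^{-q}$.

*Proof.* We may take $q\ge2$. By Doob's inequality it suffices to treat $t=n$.

The variable $\langle G,W_n\rangle$ has the form $\sum_ia_i(\xi_i^2-1)$, with independent standard normal $\xi_i$, $\sum_ia_i^2\le n\phi^2\|G\|^2$ and $\max_i|a_i|\le\phi\|G\|_{\rm op}$. Bernstein's inequality gives (6). For (7), apply (6) with exponent $p+q$ to $G=zz^\top$, for $z$ in a $1/4$-net of the sphere of size at most $9^p$.

For (8), write $X_t=\Sigma_t^{1/2}g_t$ with standard Gaussian vectors $g_t$, and let $F=\|W_n\|$. Then $\mathbb EF^2\le2\phi^2np^2$. The gradient of $F$ in $g_t$ is $2\Sigma_t^{1/2}W_nX_t/F$, so

$$|\nabla F|^2\le4\phi\Big\|\sum_{t\le n}S_t\Big\|_{\rm op}\le4\phi\,(n\phi+\|W_n\|_{\rm op}).$$

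For a locally Lipschitz function of a standard Gaussian vector, $\|F-\mathbb EF\|_{L^q}\le C\sqrt q\,\||\nabla F|\|_{L^q}$ (Pisier, 1986). By (7), the right side is at most $C\sqrt{q(n+p+q)}$. This proves (8). The last assertion is Markov's inequality. ∎

Take $q=3\ell$ and a union bound. We obtain an event $\mathcal G$, of probability at least $1-\alpha/2$, on which every interval $I$ satisfies

$$\Big\|\sum_{t\in I}\Psi_t\Big\|\le C\big(\sqrt{|I|(p^2+\ell)}+\ell\big),\qquad\Big\|\sum_{t\in I}\Psi_t\Big\|_{\rm op}\le C\big(\sqrt{|I|(p+\ell)}+p+\ell\big).\tag{9}$$

A *leave-out fit* is the solution of (2) after $S_t$ is replaced by $\Sigma_t$ on one interval. On $\mathcal G$, its noise also satisfies (9), with $C$ doubled.

### A.3 Eigenvalues of the solution

**Lemma 2.** Put $B=8\phi$. On $\mathcal G$, every $\hat\Theta_t$ has its eigenvalues in $[1/B,B]$. The same holds for every leave-out fit.

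*Proof.* By (9), there is $n_0=C(p+\ell)<T$ such that $\|\sum_I\Psi_t\|_{\rm op}\le(|I|+n_0)/(4\phi)$ for all $I$. For $\theta\in[0,1]$, replace $S_t$ by $(1-\theta)\mathrm{Id}+\theta S_t$, and similarly $\Sigma_t$. This preserves the last bound and Assumption 1.

The solution is continuous in $\theta$ and equals $\mathrm{Id}$ at $\theta=0$. Suppose the lemma fails. Then, for some $\theta$, all eigenvalues lie in $[1/B,B]$ and some $\hat\Theta_{t_0}$ has a unit eigenvector $z$ with eigenvalue $B$ or $1/B$. Put $y_t=z^\top\hat\Theta_tz$. Let $(a,a']\subset[1,T]$ be the maximal interval containing $t_0$ on which $|y_t-y_{t_0}|<1/B$.

If the eigenvalue is $B$, put $\omega_t=z^\top U_tz$. Since $1/u\le B+1/B-u$ on $[1/B,B]$, we have $z^\top\hat\Theta_t^{-1}z\le2/B$ on $(a,a']$. If the eigenvalue is $1/B$, put $\omega_t=-z^\top U_tz$. Then $z^\top\hat\Theta_t^{-1}z\ge1/y_t\ge B/2$ on $(a,a']$. In both cases (3) gives

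$$\omega_t-\omega_s\ge(t-s-n_0)/(4\phi),\qquad a\le s\le t\le a' .$$

Maximality of the interval, $\Gamma_t=\gamma_tU_t$ and $U_0=U_T=0$ imply $\omega_a\ge0\ge\omega_{a'}$. Hence $a'-a\le n_0$, and $|\omega_t|\le n_0$ on $[a,a']$. As $n_0<T$, the sequence $y_t$ leaves the strip at one end at least, so

$$1/B\le n_0\sum_{t=a}^{a'}\gamma_t .$$

On the other hand, $\langle S_t,\hat\Theta_t\rangle\ge0$ and $\langle Z_t,\hat\Theta_t\rangle\ge0$. Summation by parts gives

$$\lambda^2\sum_{t=a}^{a'}\gamma_t=\langle U_{a'},\hat\Theta_{a'+1}\rangle-\langle U_a,\hat\Theta_a\rangle-\sum_{t=a+1}^{a'}\langle U_t-U_{t-1},\hat\Theta_t\rangle\le2\lambda B\sqrt p+pn_0 .$$

Thus $1/B\le2Bn_0\sqrt p/\lambda+n_0^2p/\lambda^2\le C/A$, which is false for large $A$. ∎

If $\Omega$ and $\Omega'=\Omega+\Gamma$ have eigenvalues in $[1/B,B]$, the identity $\Omega^{-1}-\Omega'^{-1}=\Omega^{-1}\Gamma\Omega'^{-1}$ gives

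$$\|\Omega^{-1}-\Omega'^{-1}\|\le B^2\|\Gamma\|,\qquad\langle\Omega^{-1}-\Omega'^{-1},\Gamma\rangle\ge B^{-2}\|\Gamma\|^2 .\tag{10}$$

In particular $J_k\asymp\eta_k$, and $\|D_t\|\asymp\|\hat\Theta_t-\Theta_t\|$ on $\mathcal G$.

## Appendix B. Proof of changepoint consistency

### B.1 Bounds from the optimality conditions

This subsection is deterministic on $\mathcal G$. It applies to the original fit and to any leave-out fit, each with its own noise.

**Lemma 3 (Convexity).** Let $[1,n]$ lie in one block. For $0\le t\le n$, put

$$N_t=W_t+\lambda_1\sum_{s=1}^tZ_s,\qquad Y_t=U_t-N_t,\qquad f_t=\|Y_t\|^2,$$

and let $\sigma_t=f_t-f_{t-1}$. If $\beta:=\max_t\|N_t\|\le\lambda/(2B^4)$, then

$$\sigma_{t+1}-\sigma_t\ge\|D_t\|^2+B^{-2}\lambda\|\Gamma_t\|,\qquad1\le t<n .\tag{11}$$

Moreover $f_t\le(\lambda+\beta)^2$ for all $t$. At a knot $t\in[1,n]$,

$$f_t\ge(\lambda-\beta)^2,\qquad t\sigma_t\ge f_t-f_0\ge-2\langle U_t,N_t\rangle .\tag{12}$$

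*Proof.* Since $Y_t-Y_{t-1}=D_t$,

$$\sigma_{t+1}-\sigma_t=\|D_t\|^2+\|D_{t+1}\|^2+2\langle U_t-N_t,\ \hat\Theta_t^{-1}-\hat\Theta_{t+1}^{-1}\rangle .$$

The last term vanishes unless $t$ is a knot. At a knot, $U_t=\lambda\Gamma_t/\|\Gamma_t\|$, and (10) bounds that term below by $2(\lambda B^{-2}-\beta B^2)\|\Gamma_t\|$. This proves (11). The other claims follow from convexity of $f$ and from $\|U_t\|\le\lambda$, with equality at knots. ∎

Call a power of two $m$ *$\epsilon$-admissible* if

$$8(p+\ell)\le m\le d_{\min},\qquad m(p^2+\ell)\le\epsilon^2\lambda^2,\qquad mp\lambda_1\le\epsilon\lambda .$$

We then write $\rho=\lambda/m$. Apart from the lower bound on $m$, these conditions follow from $\rho_0\le\epsilon^2\rho$. By (9), $\beta\le C\epsilon\lambda$ when $n=m$. Fix $\epsilon_0\le1/4$, depending only on $\phi$, so that Lemma 3 applies whenever $\epsilon\le\epsilon_0$. From now on $\epsilon\le\epsilon_0$.

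**Lemma 4.** Let $m$ be $\epsilon$-admissible, let $[1,m]$ lie in one block, and put $V(s)=\nu[s,m/2]$.

(a) We have $\nu[m/4,3m/4]\le C\rho$, and $\|D_t\|\le C\rho$ on $[m/4,3m/4]$.

(b) At a knot $t\in[1,m/2]$,
$$tV(t)\le\sum_{s=1}^tV(s)\le C\rho t+C|\langle U_t,W_t\rangle|/\lambda .$$

(c) Let $1\le H\le m/2$, and suppose that $\|W_t\|\le C\lambda\sqrt{(t\vee H)/m}$ on $[1,m]$. Then
$$\sum_{s=1}^H\|D_s\|+\max_{0\le t\le H}\|U_t-U_0\|\le C\lambda\sqrt{H/m}.$$

*Proof.* Convexity and $0\le f\le4\lambda^2$ give $\sigma_t\ge-4\lambda^2/t$ and $\sigma_{t+1}\le4\lambda^2/(m-t)$.

(a) Sum (11) over $[m/4,3m/4]$. The left side sums to at most $32\lambda\rho=32m\rho^2$. This bounds $\nu[m/4,3m/4]$, and gives $\|D_t\|\le8\rho$ at one point of the interval. By (10), the bound extends to the other points.

(b) By (11), $\sigma_s\le\sigma_{m/2+1}-B^{-2}\lambda V(s)\le8\lambda\rho-B^{-2}\lambda V(s)$. Sum over $s\le t$, and use (12) and $p\lambda_1\le\epsilon\rho$.

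(c) Let $t_1$ be the last knot in $[1,H]$, or $0$ if there is none. By (b), $\sum_{s\le t_1}V(s)\le C\lambda\sqrt{H/m}$. For $t_1<s\le H$, either $V(s)=0$ or $V(s)=V(t_2)$, where $t_2$ is the first knot in $(H,m/2]$. By (b),
$$V(t_2)\le C\rho+C\|W_{t_2}\|/t_2\le C\lambda/\sqrt{mH}.$$
Now use $\|D_s\|\le C\rho+CV(s)$, which follows from (a) and (10), and then (3). ∎

### B.2 Leaving out a window

Place the origin at an end of a block, with the block on its right. The next lemma shows that $\langle U_t,W_t\rangle$ can be much smaller than $\lambda\|W_t\|$.

**Lemma 5.** Let $m$ be $\epsilon$-admissible, let $H\le m/4$ be a power of two, and let $1\le x\le\min\{\epsilon^2\rho^2H,\ 2m\}$. Put $R=\lambda\sqrt{H/m}$, so that $R^2=\lambda\rho H$. Let bars denote the fit that leaves out $[1,H]$, which is independent of $X_1,\dots,X_H$.

There is an event of probability at least $1-8e^{-x}$ such that, on its intersection with $\mathcal G$, the condition

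$$M:=\nu[-H,H]\ge\max\{\rho,\ \nu(H,m/2]\}\tag{13}$$

implies

$$\|U_0-\bar U_0\|\le CR,\qquad\max_{1\le t\le H}|\langle U_t,W_t\rangle|\le C\epsilon\lambda\rho H .$$

*Proof.* Write $\operatorname{av}$ for the time average over $(m/4,m/2]$, and put

$$Q=\bar\Theta_H-\operatorname{av}\bar\Theta,\qquad F_s=\bar D_s+\lambda_1\bar Z_s .$$

Let $P$ be the Frobenius projection of $\bar U_0$ onto $\{\|\cdot\|_{\rm op}\le C_1m\}$, where $C_1$ is fixed in Step 2. Then $\|P\|\le\lambda$. The matrices $P$, $Q$ and $F_s$ are independent of $X_1,\dots,X_H$. Since $mx\le\epsilon^2R^2$,

$$\lambda\sqrt{Hx}+mx\le2\epsilon R^2 .\tag{14}$$

*Step 1: the event.* On each side of the origin, apply (8) at the lengths $2^jH\le m$ with $q=x+j$. Here $q\le3m$ and $mq\le2^j\epsilon^2R^2$. Outside probability $4e^{-x}$ we obtain

$$\|W_t\|\le C\epsilon\lambda\sqrt{(|t|\vee H)/m},\qquad|t|\le m .\tag{15}$$

Each of the following bounds fails with probability at most $e^{-x}$:

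$$\max_{1\le t\le H}|\langle W_t,P\rangle|\le C(\lambda\sqrt{Hx}+mx),\tag{16}$$

$$|\langle W_H,Q\rangle|\le C(\|Q\|\sqrt{Hx}+\|Q\|_{\rm op}\,x),\tag{17}$$

$$\sum_{s=1}^{m/2}|\langle W_H,F_s\rangle|\le C\sum_{s=1}^{m/2}(\|F_s\|\sqrt{Hx}+\|F_s\|_{\rm op}\,x),\tag{18}$$

$$\max_{H<t\le m/2}|\langle W_H,W_t-W_H\rangle|\le C\|W_H\|\sqrt{mx}.\tag{19}$$

For (16)–(18), use (6) conditionally on the observations outside $[1,H]$, with Minkowski's inequality for (18). For (19), use (6) conditionally on $X_1,\dots,X_H$. The rest of the proof is deterministic.

*Step 2: one inner product.* By (15), Lemma 4(c) applies to both fits on both sides of the origin. If the origin is an end of the sample, the left side is trivial. Hence

$$\|U_t-U_0\|+\|\bar U_t-\bar U_0\|\le CR,\qquad|t|\le H .\tag{20}$$

Lemma 4(c) with $m/2$ in place of $H$ gives $\sum_{s\le m/2}\|F_s\|\le C\lambda$. Also $\|F_s\|_{\rm op}\le C$. By (14) and (15), the right sides of (16), (18) and (19) are at most $C\epsilon R^2$.

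By (3), (9) and Lemma 2, all increments of $U$ and $\bar U$ within $[-m,m]$ have operator norm at most $Cm$. The matrix

$$\frac\lambda M\sum_{|s|\le H}\gamma_sU_s=\frac\lambda M(\hat\Theta_{H+1}-\hat\Theta_{-H})$$

is a weighted average of the $U_s$. By (13), its operator norm is at most $Bm$. So $\|U_t\|_{\rm op}\le Cm$ on $[-m,m]$.

Choose $C_1$ so that $U_t-(\bar U_t-\bar U_0)$ has operator norm at most $C_1m$ there. With $w_t=U_t-\bar U_t$, the definition of $P$ then gives $\|\bar U_0-P\|\le\|w_t\|$. Decompose

$$U_t=P+(\bar U_0-P)+w_t+(\bar U_t-\bar U_0),$$

and take the inner product with $W_{t\wedge H}$, whose norm is at most $C\epsilon R$. The first term is bounded by (16), and the next two by Cauchy–Schwarz. For the last term, use (20) if $t\le H$. If $t>H$, use (18), (19) and $\bar U_t-\bar U_0=\sum_{s\le t}F_s+W_t-W_H$. This yields

$$|\langle W_{t\wedge H},U_t\rangle|\le C\epsilon R(R+\|w_t\|),\qquad1\le t\le m/2 .\tag{21}$$

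*Step 3: comparing the fits.* Put $\delta_t=\hat\Theta_t-\bar\Theta_t$. Subtract the two versions of (3), take inner products with $\delta_t$, and sum over the whole sample:

$$\sum_t\Big\{\langle\bar\Theta_t^{-1}-\hat\Theta_t^{-1},\delta_t\rangle+\lambda_1\langle Z_t-\bar Z_t,\delta_t\rangle+\langle w_t,\Gamma_t-\bar\Gamma_t\rangle\Big\}=-\sum_{t=1}^H\langle\Psi_t,\delta_t\rangle .$$

The middle term is nonnegative, by monotonicity of subgradients. Both dual variables have norm at most $\lambda$, with equality at their own knots. Hence $\langle w_t,\Gamma_t\rangle\ge\gamma_t\|w_t\|^2/2$ and $\langle w_t,\bar\Gamma_t\rangle\le0$. By (10),

$$\mathcal E:=B^{-2}\sum_t\|\delta_t\|^2+\frac12\sum_t\gamma_t\|w_t\|^2\le-\sum_{t=1}^H\langle\Psi_t,\delta_t\rangle .$$

The fit $\bar\Theta$ is constant on $[1,H]$. To see this, replace its values there by their mean. The loss and the $\ell_1$ penalty do not increase, by Jensen's inequality. The fused penalty does not increase, by convexity and the triangle inequality. Uniqueness gives the claim.

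It follows that

$$\sum_{t=1}^H\langle\Psi_t,\delta_t\rangle=\langle W_H,\delta_H\rangle-\sum_{t=1}^{H-1}\langle W_t,\Gamma_t\rangle,\qquad\delta_H=\operatorname{av}\delta-Q-\sum_{t=H}^{m/2-1}\pi_t\Gamma_t,$$

for some $\pi_t\in[0,1]$. Therefore

$$\mathcal E\le\|W_H\|\,\|\operatorname{av}\delta\|+|\langle W_H,Q\rangle|+\sum_{t=1}^{m/2}\gamma_t|\langle W_{t\wedge H},U_t\rangle| .\tag{22}$$

*Step 4: closing the bound.* Put $\mu=M/\lambda$. By (13), $\mu\ge1/m$ and $\sum_{t=1}^{m/2}\gamma_t\le2\mu$. Each term on the right of (22) is at most $C(\mu R^2+R\sqrt{\mu\mathcal E})$, as follows.

- For the first, use $\|\operatorname{av}\delta\|\le C\sqrt{\mathcal E/m}$.
- For the second, $Q=(\hat\Theta_t-\operatorname{av}\hat\Theta)-\delta_t+\operatorname{av}\delta$ for every $t\in[1,H]$. The best such $t$ gives $\|Q\|\le2M+C\sqrt{\mathcal E/H}$. Apply (17) with $\|Q\|_{\rm op}\le B$, $\sqrt{Hx}\le R^2/\lambda$ and $x\le\mu R^2$.
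- For the third, use (21) and Cauchy–Schwarz.

Thus $\mathcal E\le C\mu R^2$. Since $\mathcal E\ge\frac\mu2\min_{|s|\le H}\|w_s\|^2$, some $|s|\le H$ has $\|w_s\|\le CR$. By (20), the same holds for every $|s|\le H$. The case $s=0$ is the first claim, and (21) gives the second. ∎

### B.3 The error near a block end

Let $m$ be $\epsilon$-admissible, let $1\le x\le m$, and put

$$h=\lceil x/(\epsilon\rho)^2\rceil .\tag{23}$$

Let $H_0$ be the least power of two that is at least $h$. The *local event* of a block end is the intersection of the events of Lemma 5 with parameters $(2^jH_0,\ x+j)$, over all $j\ge0$ with $2^jH_0\le m/4$. These parameters are allowed because $x+j\le\min\{2^jx,2m\}$. The local event has probability at least $1-13e^{-x}$.

**Lemma 6.** Let the block be $[1,n]$. On $\mathcal G$ and the local event of its left end, $V(h)\le C\rho$, and $\|\hat\Theta_t-\Theta_t\|\le C\rho$ for $h\le t\le\lceil n/2\rceil$.

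*Proof.* Suppose $V(h)\ge2\rho$, and let $t$ be the first time with $\nu[h,t]\ge V(h)/2$. Then $t$ is a knot, $V(t)\ge V(h)/2$, and $\nu[h,t]\ge\max\{\rho,\nu(t,m/2]\}$.

If $t>m/4$, Lemma 4(a) gives $V(t)\le C\rho$. Otherwise (13) holds for the least power of two $H\ge t$. Then Lemmas 5 and 4(b) give $V(t)\le C\rho$. So $V(h)\le C\rho$ in every case.

For $h\le t\le m/2$, use $\|\hat\Theta_t-\hat\Theta_{m/2}\|\le V(h)$ and Lemma 4(a). For $m/2<t\le\lceil n/2\rceil$, apply Lemma 4(a) to $(t-m/2,t+m/2]$, which lies in the block. ∎

**Lemma 7.** There is $C_*$, depending only on $\phi$, with the following property. For each block end, each $r\ge\rho_0$ and each $1\le x\le\ell+5$, there is an event of probability at least $1-13e^{-x}$ such that, on its intersection with $\mathcal G$,

$$\|\hat\Theta_t-\Theta_t\|\le C_*r\qquad\text{for }x/r^2\le t\le\lceil n/2\rceil .$$

*Proof.* If $r\ge\sqrt p$, this follows from Lemma 2. Otherwise take $\epsilon=\epsilon_0$, and let $m$ be the largest power of two not exceeding $\epsilon_0^2\lambda/r$. For large $A$, we have $m\ge8(p+\ell)\ge x$. Also $r\le\epsilon_0^2\rho\le2r$. So $m$ is admissible and $h\le\lceil x/r^2\rceil$. Apply Lemma 6. ∎

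*Proof of Theorem 3.4.* With $h$ as in the theorem, apply Lemma 7 at all $2(K+1)$ block ends with $x=L+5$ and $r=\rho_0+\sqrt{x/h}$. ∎

### B.4 Proof of Theorem 3.1

Put $x=L+5$, $r=\zeta/(2C_*)$ and $r_k=J_k/(8B^4C_*)$. The assumptions give $\lambda\zeta\ge A\ell$ and $1\le\lambda/\zeta\le d_{\min}/A$. For large $A$, therefore,

$$\rho_0\le r\le r_k,\qquad x/r^2\le b\le d_{\min}/8 .$$

Apply Lemma 7 at level $r$ at every block end, and at level $r_k$ on both sides of each $\tau_k$. Including $\mathcal G$, the failure probability is at most $\alpha/2+52(K+1)e^{-x}\le\alpha$.

If $t$ is at least $2b$ from every $\tau_k$, then $\|\hat\Theta_{t+b}-\hat\Theta_{t-b}\|\le2C_*r=\zeta$, so $t$ is not flagged. Each $\tau_k$ with $1\le k\le K$ is flagged, because $J_k-\zeta>\zeta$. Flagged times near the same changepoint differ by less than $4b$, and those near different changepoints by more than $4b$. Definition 2.2 thus produces exactly one $s$ for each $k$, and $s\in(\tau_k-2b,\tau_k]$.

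Put $h=\lceil x/r_k^2\rceil\le b$ and $G=\Theta_+-\Theta_-$. Then $\|G\|\ge3J_k/4$. By strong concavity of $\log\det$ and by (10),

$$\Delta(\Theta_-)\le-\frac{\|G\|^2}{2B^2},\qquad\Delta(\Theta_+)\ge\frac{\|G\|^2}{2B^2},\qquad|\Delta(\hat\Theta_t)-\Delta(\Theta_\pm)|\le B^2\|G\|\,\|\hat\Theta_t-\Theta_\pm\| .$$

For $s-b\le t\le\tau_k+1-h$, we have $\|\hat\Theta_t-\Theta_-\|\le J_k/(4B^4)$, so $\Delta(\hat\Theta_t)<0$. In the same way, $\Delta(\hat\Theta_{\tau_k+h})>0$. Hence a time is selected, and

$$|\check\tau_k-\tau_k|\le h-1<x/r_k^2\le CL/\eta_k^2 .$$

The selected times are $K$ distinct knots, so they are all the knots when $\hat K=K$. ∎

For a single $k$, we may use any $x'\in[1,L+5]$ in the two events at level $r_k$. This gives

$$\mathbb P\big(\check K=K,\ |\check\tau_k-\tau_k|\le Cx'/\eta_k^2\big)\ge1-\alpha-26e^{-x'}.\tag{24}$$

## Appendix C. Proofs of Theorems 3.2 and 3.3

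### C.1 The dual variable at a changepoint

**Lemma 8.** Let $\epsilon$ be sufficiently small in terms of $\phi$. Let $m$ be $\epsilon$-admissible, with $\rho\le\epsilon\eta_k$ and with $h\le\epsilon^2m$ in (23). Place the origin at $\tau_k$. On $\mathcal G$ and the two local events at $\tau_k$,

$$\|U_t-\lambda v_k\|\le C\epsilon\lambda\quad(|t|\le h),\qquad c\eta_k\le\nu(-h,h)\le C\eta_k .$$

Moreover (13) and its mirror image hold for all $H\in[h,m/4]$.

*Proof.* Since $\ell\le\epsilon\lambda$, (9) verifies the hypothesis of Lemma 4(c) with $H=\lfloor\epsilon^2m\rfloor$. So $\|U_t-U_0\|\le C\epsilon\lambda$ for $|t|\le h$.

By Lemma 6, the matrix $\hat\Theta_h-\hat\Theta_{1-h}=\sum_{|t|<h}\gamma_tU_t$ is within $C\rho$ of $J_kv_k$. Its norm is therefore at least $J_k/2$, and its direction is within $C\epsilon$ of $v_k$. It is a positive combination of matrices of norm $\lambda$, each within $C\epsilon\lambda$ of $U_0$. This proves the first claim.

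Consequently $\|\Gamma_t\|\le2\langle v_k,\Gamma_t\rangle$ for $|t|<h$, and $J_k/2\le\nu(-h,h)\le CJ_k$. Finally, (13) follows from $V(h)\le C\rho\le C\epsilon\eta_k$. ∎

### C.2 Proof of Theorem 3.2

In this proof constants may also depend on $\kappa$. Let $m$ be the largest power of two not exceeding $d_{\min}$, and let $x=L+5$. Fix a small $\epsilon$, and then take $A'$ large. We have $m\ge A'\lambda/(2\phi\sqrt p)\ge cA'(p+\ell)$, so $m$ is $\epsilon$-admissible. Also

$$\rho\le2\eta_{\min}/A'\le\epsilon\eta_{\min},\qquad h\le1+6m/(\epsilon A')^2\le\epsilon^2m .$$

Work on $\mathcal G$ and all local events, which together have probability at least $1-\alpha$. By Lemma 8, each true changepoint has a knot within distance $h-1\le C'L(d_{\min}/\lambda)^2$.

Suppose that a knot $t_0$ is at distance at least $h$ from all of $\tau_1,\dots,\tau_K$. Let its block, the $k$th, be $[1,n]$. By symmetry we may assume $t_0\le n/2$. Since $n\le2m/\kappa$, Lemma 3 applies to the whole block with $\beta\le C\epsilon\lambda$. Put $t_*=\lceil n/2\rceil$. We bound $f_{t_*}$ from both sides.

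*Lower bound.* We claim that $\sigma_{t_0}\ge-C\epsilon\lambda^2/n$. There are three cases.

- If the origin is an end of the sample, then $f_0=0$ and $\sigma_{t_0}\ge0$.
- If $t_0>m/4$, use (12) and $\beta\le C\epsilon\lambda$.
- Otherwise $h\le t_0\le m/4$. Lemmas 8 and 5 give $|\langle U_{t_0},N_{t_0}\rangle|\le C\epsilon\lambda\rho t_0$, and (12) applies again.

By convexity, $f_{t_*}\ge f_{t_0}+(t_*-t_0)\sigma_{t_0}\ge(1-C\epsilon)\lambda^2$.

*Upper bound.* Put $g(s,t)=(s\wedge t)(n-s\vee t)/n$. Every sequence $y$ satisfies

$$(1-t/n)y_0+(t/n)y_n-y_t=\sum_{s=1}^{n-1}g(s,t)(y_{s+1}-2y_s+y_{s-1}).\tag{25}$$

For $y=f$ and a knot $t$, the left side is at most $4\lambda\beta$. Apply this at the last knot in $[1,n/2]$, and at the first knot in $(n/2,n)$ if there is one. By (11),

$$\sum_{s=1}^{n-1}\min\{s,n-s\}\,\|\Gamma_s\|\le C\epsilon\lambda .$$

The second differences of $Y$ have norm at most $B^2\|\Gamma_s\|$, and $g(s,t)\le\min\{s,n-s\}$. So (25) with $y=Y$ shows that $Y$ stays within $C\epsilon\lambda$ of its chord.

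Put $v_0=v_{K+1}=0$. By Lemma 8, $Y_0$ and $Y_n$ are within $C\epsilon\lambda$ of $\lambda v_{k-1}$ and $\lambda v_k$. With $\theta=t_*/n\in[1/2,2/3]$,

$$f_{t_*}/\lambda^2\le1-\theta(1-\theta)\|v_k-v_{k-1}\|^2+C\epsilon\le1-\kappa^2/5+C\epsilon .$$

The two bounds contradict each other for small $\epsilon$. ∎

### C.3 Proof of Theorem 3.3

Place the origin at $\tau_k$, and drop the subscript $k$. Define $\Delta_0$ like $\Delta$, with $\Theta^{(k)}$ and $\Theta^{(k+1)}$ in place of $\Theta_-$ and $\Theta_+$. By (3),

$$2\{\Lambda(t)-\Lambda(t-1)\}=J\langle v,U_t-U_{t-1}\rangle-\Delta_0(\hat\Theta_t)-\lambda_1J\langle v,Z_t\rangle .\tag{26}$$

*Step 1: reduction.* Moving away from the origin, $\Lambda$ is a random walk whose steps have mean at most $-c\eta^2$ and variance at most $C\eta^2$. By the Hájek–Rényi inequality, its maximiser is $O_P(\eta^{-2})$. By (24), so is $\check\tau$.

Along a subsequence with $\eta\to\infty$, both are zero with probability tending to one. We may therefore assume that $\eta$ is bounded. Fix $a>0$ and put $n=\lceil a/\eta^2\rceil$. It suffices to prove that

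$$\max_{|t|\le n}\Lambda(t)-\Lambda(\check\tau)\le o_P(1)\quad\text{on }\{|\check\tau|\le n\}.\tag{27}$$

*Step 2: parameters.* Put $\epsilon=(\rho_0/\eta)^{1/6}\to0$ and $x=\min\{\ell,1/\epsilon\}\to\infty$. Let $m$ be the least power of two that is at least $\lambda/(\epsilon\eta)$. Then $\epsilon\eta/2\le\rho\le\epsilon\eta$ and $\rho_0\le2\epsilon^5\rho$. Eventually $m$ is $\epsilon$-admissible, and $h$ in (23) satisfies

$$n<h\le\frac2{\epsilon^3\rho^2},\qquad\frac{(p^2+\ell)h}m\le\frac{2\rho_0}{\epsilon^3\rho}\le4\epsilon^2 .$$

In particular $h\le\epsilon^2m$. With probability tending to one, Lemma 8 applies, and Lemma 5 with $H=H_0$ gives

$$\|U_0-\bar U_0\|\le C\epsilon\lambda/p,\qquad\|\bar U_0-\lambda v\|\le C\epsilon\lambda .\tag{28}$$

By Lemmas 6 and 8, $\|\hat\Theta_t-\Theta_t\|\le C\eta$ for $-n\le t\le n+1$.

Also $b\ge\lambda/\eta\ge\ell/(\epsilon^6\eta^2)\ge x/(\epsilon\eta)^2$. By Lemma 7 with $r=\epsilon\eta$, the matrices $\Theta_-$ and $\Theta_+$ are within $C\epsilon\eta$ of $\Theta^{(k)}$ and $\Theta^{(k+1)}$, with probability tending to one.

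*Step 3: the first term of (26).* Uniformly for $|t|\le n$, (8) gives $\|W_t\|=O_P(p/\eta)$, and (3) gives $\|U_t-U_0-W_t\|=O_P(1/\eta)$.

The matrix $\bar U_0$ is independent of $X_1,\dots,X_n$. Split $U_0-\lambda v$ as $(U_0-\bar U_0)+(\bar U_0-\lambda v)$. Use Cauchy–Schwarz for the first part and (6), conditionally, for the second. By (28),

$$\max_{0\le t\le n}|\langle U_0-\lambda v,W_t\rangle|=O_P(\epsilon\lambda/\eta).$$

The mirror argument covers negative $t$. Since $p^2\le\lambda\rho_0=\epsilon^6\lambda\eta$, we obtain, uniformly for $|t|\le n$,

$$\begin{aligned}\|U_t\|^2-\|U_0\|^2&=2\lambda\langle v,U_t-U_0\rangle+2\langle U_0-\lambda v,U_t-U_0\rangle+\|U_t-U_0\|^2\\&=2\lambda\langle v,U_t-U_0\rangle+O_P(\epsilon\lambda/\eta).\end{aligned}$$

The time $\check\tau$ is a knot, so it maximises $\|U_t\|$. Hence $J\langle v,U_t-U_{\check\tau}\rangle\le O_P(\epsilon)$, uniformly for $|t|\le n$.

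*Step 4: the other terms.* By Lemma 8 and (10), for $|t|\le n$,

$$\Delta_0(\hat\Theta_{t+1})-\Delta_0(\hat\Theta_t)=J\langle v,\hat\Theta_t^{-1}-\hat\Theta_{t+1}^{-1}\rangle\ge J(B^{-2}-C\epsilon)\|\Gamma_t\|\ge0 .$$

The map $\Omega\mapsto\log\det\Omega-\langle\Omega,\hat\Theta_t^{-1}\rangle$ has gradient of norm at most $C\eta$ on the segments from $\Theta_-$ to $\Theta^{(k)}$ and from $\Theta_+$ to $\Theta^{(k+1)}$. So $|\Delta(\hat\Theta_t)-\Delta_0(\hat\Theta_t)|\le C\epsilon\eta^2$.

By construction, $\Delta(\hat\Theta_{\check\tau})\le0<\Delta(\hat\Theta_{\check\tau+1})$. Therefore $\Delta_0(\hat\Theta_t)\le C\epsilon\eta^2$ on $[-n,\check\tau]$, and $\Delta_0(\hat\Theta_t)\ge-C\epsilon\eta^2$ on $(\check\tau,n]$. The last term of (26) has absolute value at most $J\rho_0\le C\epsilon\eta^2$.

Summing (26) between $\check\tau$ and $t$ gives $\Lambda(t)-\Lambda(\check\tau)\le O_P(\epsilon)+Cn\epsilon\eta^2$. This proves (27).

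*Step 5: the limit law.* Let $\eta\to0$. The steps of $\Lambda$ away from the origin have mean $-\mathcal I(1+o(1))/2$, variance $\mathcal I(1+o(1))$ and fourth moment $O(\mathcal I^2)$. Moreover $\mathcal I\asymp\eta^2$ and $\mathcal Id_{\min}\to\infty$. By the invariance principle, $\Lambda(\lfloor s/\mathcal I\rfloor)-\Lambda(0)$ converges weakly to $\mathbb B(s)-|s|/2$, uniformly on compact sets.

The limit is continuous and has a unique maximiser. Any tight sequence that maximises the converging processes up to $o_P(1)$ therefore converges in law to that maximiser (van der Vaart and Wellner, 1996, Theorem 3.2.2). The sequence $\mathcal I\check\tau$ is such a sequence.

Finally, $\Theta_\pm$ have errors $o_P(\eta)$, so the plug-in version of $\mathcal I$ equals $\mathcal I(1+o_P(1))$. ∎

## Appendix D. Proof of Proposition 2

(i) Let the covariances alternate between $\mathrm{Id}$ and $(1+\eta/\sqrt p)\,\mathrm{Id}$. Draw the $\tau_k$ independently and uniformly from $\{2kn,\,2kn+h\}$.

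The two choices for $\tau_k$ differ on $h$ observations, and one of their two Kullback–Leibler divergences is at most $h\eta^2/4$. By the Bretagnolle–Huber inequality, the Bayes error is at least $\frac14e^{-h\eta^2/4}$. The posterior factorises over $k$. So all $K$ choices are identified with probability at most $(1-\frac14e^{-h\eta^2/4})^K$, which proves (i).

(ii) Let $\Sigma^{(1)}=\mathrm{Id}$ and $\Sigma^{(2)}=\mathrm{Id}+E$. Take $E$ symmetric with zero diagonal and independent uniform entries $\pm\eta/\sqrt{p(p-1)}$ above it. Condition on $\|E\|_{\rm op}\le C\eta/\sqrt p$, which has probability at least $1/2$ for a suitable $C$. For small $c$, this gives $\|E\|_{\rm op}\le1/2$.

Let $\mathcal K_j$ be the Kullback–Leibler divergence of the mixture law of $j$ observations with covariance $\mathrm{Id}+E$ from $\mathcal N(0,\mathrm{Id})^{\otimes j}$. Let $E'$ be an independent copy of $E$. The usual Gaussian chi-square computation, as in Cai and Ma (2013), gives

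$$\mathcal K_j\le\log\mathbb E\det(\mathrm{Id}-EE')^{-j/2}\le\log\mathbb E\,e^{j\langle E,E'\rangle/2}+Cj\eta^4/p .$$

Here we used $-\log\det(\mathrm{Id}-EE')\le\langle E,E'\rangle+\|EE'\|^2$.

The variable $\langle E,E'\rangle$ is symmetric. Conditioning multiplies the mean of $\cosh(j\langle E,E'\rangle/2)-1$ by at most four. Hoeffding's lemma then bounds the last logarithm by $Cj^2\eta^4/p^2$. Since $n\ge p$, we get $\mathcal K_{3n}\le Cn^2\eta^4/p^2$.

The increment $\mathcal K_{j+1}-\mathcal K_j$ is the mean divergence from $\mathcal N(0,\mathrm{Id})$ of the predictive law given $j$ observations. It is nondecreasing in $j$, by exchangeability and convexity. The divergence of the mixture with $\tau_1=2n-h$ from the mixture with $\tau_1=2n$ is therefore

$$\mathcal K_{n+h}-\mathcal K_n\le h\mathcal K_{3n}/n\le Chn\eta^4/p^2\le1/2 .$$

By Pinsker's inequality their total variation distance is at most $1/2$, which proves (ii). ∎
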